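\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\allowdisplaybreaks

\begin{document}
\title{The Second-Order Cost of Finite Block Length\\ in a Gaussian Line Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two non-asymptotic upper bounds are proved for the mutual information between the ends of a cascade of $n$ additive white Gaussian noise links. Every node sends one of $M$ codewords of length $N$ under a per-codeword power constraint, and the codes and decision rules are otherwise arbitrary. For identical links of fixed signal-to-noise ratio, with capacity $C$ and dispersion $V$, it follows that the largest end-to-end information is $NC-\sqrt{NV\log(n^2N)}+o(\sqrt N)$ nats, provided that $n\ge2$, $\log n=o(\sqrt N)$ and $\log M\ge NC$. For about $e^{xN}$ such links, with $x>0$ fixed below the value of the sphere-packing exponent at the critical rate, the optimum is determined to within $O(\log N)$ nats.
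\end{abstract}

\section{Introduction}\label{sec:intro}
A relay that works on blocks of length $N$ cannot remove the channel noise completely, so a line of $n$ links delivers less information than a single link. Niesen, Fragouli and Tuninetti~\cite{NFT} studied this loss for discrete memoryless links and found a logarithmic scaling law for $N$ in terms of $n$. Further scaling laws for discrete links appear in~\cite{WYDZ}, and the Gaussian case was treated in~\cite{Sub}. Subramanian, Vellambi and Land~\cite{SVL} then gave a non-asymptotic bound. For Gaussian links of signal-to-noise ratio (SNR) at most $S$ and codes of size $M$, they showed that the message $W$ and its estimate $\hat W_n$ at the sink satisfy
\begin{equation}\label{eq:SVL}
\I(W;\hat W_n)\le\Big[1-M\mathcal Q\Big(\tfrac{M-1}{M}\Omega_0,N,S\Big)\Big]^n\log M .
\end{equation}
Here $\mathcal Q(\Omega,N,S)$ is Shannon's probability of leaving a cone of solid angle $\Omega$~\cite{Shannon}, and $\Omega_0$ is the full solid angle. Polyanskiy and Wu~\cite[Sec.~1.2]{PW} used the Dobrushin coefficient to strengthen (\ref{eq:SVL}) to
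\begin{equation}\label{eq:PW}
\I(W;\hat W_n)\le\big[1-2\mathsf Q(\sqrt{NS})\big]^n\log M ,
\end{equation}
where $\mathsf Q$ is the Gaussian tail function. Both bounds count only noise that is strong enough to destroy the whole message. They therefore stay close to $\log M$ until $n$ reaches about $e^{NS/2}$.

This paper gives two non-asymptotic bounds for the model of~\cite{SVL} that capture the loss in shorter networks. Like (\ref{eq:SVL}), they depend only on $n$, $N$, $M$ and $S$. For identical links of fixed SNR they are tight in the following sense as $N\to\infty$:
\begin{enumerate}
\item If $n\ge2$, $\log n=o(\sqrt N)$ and $\log M\ge NC$, the largest value of $\I(W;\hat W_n)$ is
\[
NC-\sqrt{NV\log(n^2N)}+o(\sqrt N),
\]
where $C$ and $V$ are the capacity and the dispersion of a link. In particular, a single relay costs $\sqrt{VN\log N}+o(\sqrt N)$ nats, however large its alphabet is.
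\item One formula gives the optimum to within $o(\sqrt N)$ for all $M$ and all $n$ from $2$ to $e^{xN}$, where $x>0$ is any constant below the sphere-packing exponent at the critical rate. At the upper end of this range the remainder is $O(\log N)$.
\end{enumerate}
The matching lower bound comes from decode-and-forward with Shannon's random codes and is routine. The contribution is the converse. Its main step shows that a relay cannot get through a moderately noisy block at a small cost by forwarding a list or other soft information.

Sections~\ref{sec:defs} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:disc} compares them with (\ref{eq:SVL}) and (\ref{eq:PW}). Calculations that concern a single link are collected in the appendices.

\section{Notations and Definitions}\label{sec:defs}
Logarithms are natural, information is in nats, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. For $S>0$ put
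\[
C=\tfrac12\log(1+S),\qquad V=\frac{S(S+2)}{2(1+S)^2}.
\]
Throughout, $K=N+1$ and $\varphi$ is the standard Gaussian density on $\R^K$. If $\bY$ has conditional density $p(\by|\xi)$ given a random variable $\xi$, their information density is $\imath(\xi;\bY)=\log\big(p(\bY|\xi)/p(\bY)\big)$. Its mean is $\I(\xi;\bY)$.

\begin{define}\label{def:eps}
For $\theta\in[0,\pi]$, let
\[
\omega(\theta)=\frac{\int_0^\theta\sin^{N-1}\phi\,\mathrm d\phi}{\int_0^\pi\sin^{N-1}\phi\,\mathrm d\phi}
\]
be the fraction of the unit sphere of $\R^K$ inside a cone of half-angle $\theta$. Let $\zeta_0\in\R$ and $\bzeta\in\R^N$ be independent and standard Gaussian, and set
\[
\Phi=\cot^{-1}\frac{\sqrt{NS}+\zeta_0}{\|\bzeta\|}\in(0,\pi),\qquad T=-\log\omega(\Phi),\qquad \varepsilon(r)=\Pr[T\le r].
\]
\end{define}
Thus $\Phi$ is the angle through which unit-variance noise turns a point of norm $\sqrt{NS}$ in $\R^K$. The function $\varepsilon$ is continuous and non-decreasing, and $\varepsilon(r)$ is Shannon's cone-packing bound for $e^r$ such points. In the notation of~\cite{SVL}, $\varepsilon(r)=\mathcal Q(e^{-r}\Omega_0,K,NS/K)$ for $r\ge0$, with $\Omega_0$ taken in dimension $K$.

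\begin{define}\label{def:E}
For $0<R\le C$, let $\theta=\sin^{-1}e^{-R}$ and $G=\frac12\big(\sqrt S\cos\theta+\sqrt{4+S\cos^2\theta}\big)$. The sphere-packing exponent~\cite{Shannon} is
\[
E(R)=\tfrac12S-\tfrac12\sqrt S\,G\cos\theta-\log(G\sin\theta).
\]
It decreases from $S/2$ to $0$, and its inverse is denoted by $\Psi$. The critical rate is $R_c=\frac12\log\big(\frac12+\frac S4+\frac12\sqrt{1+S^2/4}\big)$, and $E_c=E(R_c)$.
\end{define}

\begin{remark}\label{rem:E}
We use three classical facts, which are checked in Appendix~\ref{app:E}. First, $|E'|\le1$ on $[R_c,C]$. Second, $\Psi(x)=C-\sqrt{2Vx}+O(x)$ as $x\to0$. Third, $|\Psi'(x)|=O(x^{-1/2})$ on $(0,S/2)$.
\end{remark}

\section{Network Model}\label{sec:model}
The model is that of~\cite{SVL}. Nodes $0,1,\ldots,n$ form a line, and Node~$0$ holds a message $W=\hat W_0$ with an arbitrary distribution on $\{1,\ldots,M\}$. For $0\le i<n$, Node~$i$ has a code of $M$ points of $\R^N$, not necessarily distinct, each of squared norm at most $NP_0$. It transmits the codeword $\bX_i$ with index $\hat W_i$. For $1\le i\le n$, Node~$i$ receives
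\[
\bY_i=\bX_{i-1}+\bZ_i,\qquad \bZ_i\sim\mathcal N(0,\sigma_i^2I_N),\qquad \sigma_i\ge\sigma_0>0,
\]
and applies a measurable decision rule to $\bY_i$ to obtain $\hat W_i\in\{1,\ldots,M\}$. The message and the noise vectors are independent. Different nodes may use different codes and rules. We put $S=P_0/\sigma_0^2>0$ and discard messages of probability zero.

No relation between $M$ and $N$ is imposed. By taking $M$ large, the model includes every finite-valued relay map that obeys the power constraint. We write $\I^*(N,n,M)$ for the supremum of $\I(W;\hat W_n)$ over all message distributions, codes and decision rules when the links are identical, that is, when $\sigma_i=\sigma_0$ for all $i$.

\section{The Main Result and Analysis}\label{sec:main}
The non-asymptotic bounds are as follows.

\begin{thm}\label{thm:main}
Let
\[
B=\min\{\log M,\,4NS\},\qquad \lambda=\log\big(11n(B+1)\big),\qquad H=KC+\sqrt{K\lambda}+3\lambda .
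\]
Every network of Section~\ref{sec:model} satisfies the following.

(a) For all $n\ge1$ and $r>0$,
\begin{equation}\label{eq:a}
\I(W;\hat W_n)\le r+(B-r)\,[1-\varepsilon(r)]^n+2 .
\end{equation}

(b) For all $n\ge2$ and $0\le a<H$,
\begin{equation}\label{eq:b}
\I(W;\hat W_n)\le a+\sup_{r\ge a}\,(r-a)\,[1-\varepsilon(r)]^{n-1}+8\sqrt{2\lambda(H-a)}+3\lambda+2 .
\end{equation}
\end{thm}

The next theorem evaluates these bounds and shows how close they are to the optimum.

\begin{thm}\label{thm:asym}
Fix $S>0$ and $0<E_0<S/2$, and put
\[
\ell=\log(n\sqrt N),\qquad \Delta=\sqrt{N/\ell}\;\log\ell .
\]
There are constants $c_0$ and $N_0$, depending only on $S$ and $E_0$, such that for all $N\ge N_0$, all $M\ge1$ and all $n\ge2$ with $\ell\le E_0N$,
\begin{equation}\label{eq:upper}
\I^*(N,n,M)\le\min\{\log M,\;N\Psi(\ell/N)\}+c_0\Delta .
\end{equation}
If $E_0<E_c$, then under the same conditions
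\begin{equation}\label{eq:lower}
\I^*(N,n,M)\ge\min\{\log M,\;N\Psi(\ell/N)\}-c_0\Delta .
\end{equation}
\end{thm}

Since $\ell\ge\frac12\log N$, the remainder $\Delta$ is always $o(\sqrt N)$. It is $O(\log N)$ when $\ell$ is proportional to $N$. With Remark~\ref{rem:E} this gives two explicit cases.

\begin{cor}\label{cor}
Fix $S>0$, and let $N\to\infty$ with $\log M\ge NC$. If $n\ge2$ and $\log n=o(\sqrt N)$, then
\begin{equation}\label{eq:second}
\I^*(N,n,M)=NC-\sqrt{NV\log(n^2N)}+o(\sqrt N).
\end{equation}
If $n=\lceil e^{xN}\rceil$ for a fixed $x\in(0,E_c)$, then $\I^*(N,n,M)=N\Psi(x)+O(\log N)$.
\end{cor}

The proof of Theorem~\ref{thm:main} starts with a normalization. Divide the input and output of link $i$ by $\sigma_i$. Then, as in~\cite{Shannon}, append one coordinate to each codeword so that its squared norm is exactly $NS$. The new coordinate receives its own unit-variance noise and is ignored by the decision rule. The joint law of $W$ and $\hat W_n$ does not change. Until the end of the proof of Theorem~\ref{thm:main} we therefore assume that
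\[
\bY_i=\bX_{i-1}+\bZ_i\in\R^K,\qquad \|\bX_{i-1}\|^2=NS,\qquad \bZ_i\sim\mathcal N(0,I_K).
\]
Put $\bU=\bY_n$. It suffices to bound $\I(W;\bU)$. Let $\mathcal F_i=\sigma(W,\bY_1,\ldots,\bY_i)$ and
\[
T_i=-\log\omega\big(\angle(\bX_{i-1},\bY_i)\big).
\]
By the rotational symmetry of the noise, $T_i$ has the law of $T$ and is independent of $\mathcal F_{i-1}$. The density of any $\bY_i$, alone or given an earlier variable of the chain, is a Gaussian mixture and hence positive.

Three lemmas lead to (\ref{eq:a}). Lemma~\ref{lem:moment} controls large values of the information density. Lemma~\ref{lem:min} reduces the problem to the smallest information density along the line, and Lemma~\ref{lem:cone} handles one link.

\begin{lem}\label{lem:moment}
For $1\le i\le n$, $\E\,e^{\imath(W;\bY_i)}\le e^B$.
\end{lem}
\begin{IEEEproof}
The expectation equals $\sum_w\int p(\by|w)p(w|\by)\,\mathrm d\by\le M$. It also equals $1+\chi^2(P_{W\bY_i}\|P_WP_{\bY_i})$, so by data processing it is largest for $i=1$. In that case the convexity of $t\mapsto1/t$ bounds it by the maximum, over pairs of codewords, of
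\[
\int\frac{\varphi(\by-\bx)^2}{\varphi(\by-\bx')}\,\mathrm d\by=e^{\|\bx-\bx'\|^2}\le e^{4NS}.
\]
\end{IEEEproof}

\begin{lem}\label{lem:min}
Let $J=\min_{1\le i\le n}\imath(W;\bY_i)$. Then $\I(W;\bU)\le\E J+1$.
\end{lem}
\begin{IEEEproof}
Fix $w$ and let $L_i(w,\by)=p_{\bY_i|W}(\by|w)/p_{\bY_i}(\by)$. By the Markov property, the law of $(\bY_i,\ldots,\bY_n)$ given $W=w$ has density $L_i(w,\by_i)$ with respect to its unconditional law. Given $W=w$, the reciprocals $1/L_i(w,\bY_i)$ are thus likelihood ratios on the $\sigma$-fields $\sigma(\bY_i,\ldots,\bY_n)$, which grow as $i$ decreases. Hence
\[
L_n(w,\bY_n)/L_i(w,\bY_i),\qquad i=n,n-1,\ldots,1,
\]
is a positive martingale that starts at $1$. The maximal inequality gives $\Pr[\imath(W;\bU)-J\ge s]\le e^{-s}$ for $s\ge0$. Integrating over $s$ completes the proof.
\end{IEEEproof}

The next lemma is the hypothesis-testing form of Shannon's cone bound; see~\cite{PPV,Saddle}.

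\begin{lem}\label{lem:cone}
For each $r>0$ there are a positive probability density $q$ on $\R^K$ and a number $\gamma>0$ such that, for every $\bx$ with $\|\bx\|^2=NS$ and every measurable set $\mathcal D$,
\[
\int_{\mathcal D}\varphi(\by-\bx)\,\mathrm d\by\le1-\varepsilon(r)+\gamma\Big(\int_{\mathcal D}q-e^{-r}\Big).
\]
\end{lem}
\begin{IEEEproof}
Choose $\theta$ with $\omega(\theta)=e^{-r}$, and define $q$ and its normalizing constant $\gamma$ by
\[
\gamma q(\by)=(2\pi)^{-K/2}\exp\Big(-\tfrac12\big(\|\by\|^2-2\sqrt{NS}\,\|\by\|\cos\theta+NS\big)\Big).
\]
For $\by\ne0$, the difference $\varphi(\by-\bx)-\gamma q(\by)$ is non-negative exactly on the cone $\angle(\bx,\by)\le\theta$. Its integral over $\mathcal D$ is at most its integral over this cone. Since $q$ is rotation invariant, the latter is $1-\varepsilon(r)-\gamma e^{-r}$.
\end{IEEEproof}

Bound (\ref{eq:b}) needs four more lemmas. Lemma~\ref{lem:path} lists pathwise forms of data processing. Lemma~\ref{lem:local} assigns a local rate to each codeword; when $T_i$ falls below this rate, the posterior has almost no mass near the transmitted codeword. Lemma~\ref{lem:copy} shows that much information is then lost, whatever the relays do. Lemma~\ref{lem:adapt} shows that adapting the local rates to the past does not help.

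In Lemmas~\ref{lem:path}--\ref{lem:copy} we fix a hop $1\le i\le n-1$ and a radius $d>0$. We abbreviate $(\bX_{i-1},\bY_i,\bZ_i)$ to $(\bX,\bY,\bZ)$, and put
\[
\delta=e^{-\lambda},\qquad h=KC+\sqrt{K\lambda}+\lambda,\qquad
\Pi(\bx,\by)=\Pr\big[\|\bX-\bx\|\le d\,\big|\,\bY=\by\big].
\]

\begin{lem}\label{lem:path}
With probability at least $1-7\delta$, all of the following hold:
\begin{gather}
\imath(W;\bU)\le\imath(\bX;\bY)+\lambda,\qquad \imath(W;\bU)\le\imath(\bX;\bU)+\lambda,\label{eq:p1}\\
\imath(\bX;\bY)\le T_i+\lambda,\label{eq:p2}\\
\imath(\bX;\bY)\le h,\qquad \imath(\bY;\bU)\le h.\label{eq:p3}
\end{gather}
\end{lem}
\begin{IEEEproof}
Let $\xi_1\to\xi_2\to\xi_3\to\xi_4$ be any of the Markov chains named below, and let $q$ be a positive probability density on $\R^K$. Weighting the joint law by $q(\xi_3)/p(\xi_3|\xi_2)$ gives a probability law under which $\xi_1$ keeps its marginal and is independent of $\xi_4$. For each fixed value of $\xi_4$, the average of $e^{\imath(\xi_1;\xi_4)}$ over that marginal is $1$. Hence $\E\big[e^{\imath(\xi_1;\xi_4)}q(\xi_3)/p(\xi_3|\xi_2)\big]=1$, and Markov's inequality gives
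\begin{equation}\label{eq:dp}
\Pr\Big[\imath(\xi_1;\xi_4)>\log\frac{p(\xi_3|\xi_2)}{q(\xi_3)}+\lambda\Big]\le\delta .
\end{equation}

For (\ref{eq:p1}), apply (\ref{eq:dp}) to $(W,\bX,\bY,\bU)$ with $q=p_{\bY}$, and to $(W,\bX,\bU,\bU)$ with $q=p_{\bU}$. The failure probability is at most $2\delta$.

For (\ref{eq:p2}), apply it to $(\bX,\bX,\bY,\bY)$, with $q(\by)$ the average of $\varphi(\by-\bx')$ over the sphere $\|\bx'\|^2=NS$. A fraction $e^{-T_i}$ of this sphere is at least as close to $\bY$ as $\bX$ is, so $q(\bY)\ge e^{-T_i}\varphi(\bY-\bX)$. The failure probability is at most $\delta$.

For (\ref{eq:p3}), apply it to $(\bX,\bX,\bY,\bY)$ and to $(\bY,\bX_{n-1},\bU,\bU)$, with the density $q_0$ of $\mathcal N(0,(1+NS/K)I_K)$. Appendix~\ref{app:tail} shows that, whenever $\|\bx\|^2=NS$,
\begin{equation}\label{eq:tail}
\Pr\Big[\log\frac{\varphi(\bZ)}{q_0(\bx+\bZ)}>KC+\sqrt{K\lambda}\Big]\le\delta .
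\end{equation}
Each inequality in (\ref{eq:p3}) therefore fails with probability at most $2\delta$.
\end{IEEEproof}

Gaussian concentration has been applied to the output density of a code in~\cite{PV} and to relay converses in~\cite{WO}. In the next lemma it is applied to the part of the code that lies within distance $d$ of the transmitted word. The fluctuations then scale with $d$ instead of $\sqrt N$.

\begin{lem}\label{lem:local}
There is a real function $\nu_i$ on the support of $\bX$ such that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:local}
\big|\log\Pi(\bX,\bY)-\imath(\bX;\bY)+\nu_i(\bX)\big|\le d\sqrt{2\lambda}.
\end{equation}
\end{lem}
\begin{IEEEproof}
For $\bx$ in the support of $\bX$, let
\[
F_{\bx}(\bz)=\log\sum_{\bx':\,\|\bx'-\bx\|\le d}p_{\bX}(\bx')\exp\Big(\langle\bz,\bx'-\bx\rangle-\tfrac12\|\bx'-\bx\|^2\Big).
\]
The exponential equals $\varphi(\bx+\bz-\bx')/\varphi(\bz)$, so Bayes' rule gives
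\[
\log\Pi(\bX,\bY)=F_{\bX}(\bZ)+\imath(\bX;\bY).
\]
The gradient of $F_{\bx}$ is a convex combination of vectors of norm at most $d$, so $F_{\bx}$ is $d$-Lipschitz. A $d$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2d^2)}$~\cite[Thm.~5.6]{BLM}. Since $\bZ$ is independent of $\bX$, the lemma holds with $\nu_i(\bx)=-\E F_{\bx}(\bZ)$.
\end{IEEEproof}

The following lemma is the main step. Its proof adjoins a conditionally independent copy of a random variable, a device known from Zhang and Yeung's work on information inequalities~\cite{ZY} and from Bayesian estimation.

\begin{lem}\label{lem:copy}
Let $t=h+\lambda-d^2/16$. The probability that the four inequalities
\begin{equation}\label{eq:four}
\imath(\bX;\bY)\le h,\qquad \imath(\bY;\bU)\le h,\qquad \Pi(\bX,\bY)\le\delta,\qquad \imath(\bX;\bU)>t
\end{equation}
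hold together is at most $2\delta$.
\end{lem}
\begin{IEEEproof}
Draw $\bX'$ from the posterior of $\bX$ given $\bY$, conditionally independently of $(\bX,\bU)$. Since $\bX\to\bY\to\bU$ is a Markov chain, $(\bX,\bX',\bY,\bU)$ has density
\[
p(\by)\,p(\bu|\by)\,p(\bx|\by)\,p(\bx'|\by).
\]
We compare it with the probability density
\[
p(\bu)\,p(\bx|\bu)\,p(\bx'|\bu)\,\varphi\Big(\by-\frac{\bx+\bx'}2\Big).
\]
Let $\Lambda$ be the ratio of the second density to the first, so that $\E\Lambda=1$. By the parallelogram law,
\[
\varphi\Big(\by-\frac{\bx+\bx'}2\Big)=\sqrt{\varphi(\by-\bx)\varphi(\by-\bx')}\;e^{\|\bx-\bx'\|^2/8}.
\]
It follows that
\begin{equation}\label{eq:Lambda}
\log\Lambda=\imath(\bX;\bU)+\imath(\bX';\bU)-\imath(\bY;\bU)-\frac{\imath(\bX;\bY)+\imath(\bX';\bY)}2+\frac{\|\bX-\bX'\|^2}8 .
\end{equation}

Given $(\bY,\bU)$, let $\mathcal G$ be the set of values of $\bX$ for which (\ref{eq:four}) holds, and let $g$ be its posterior probability. We must bound $\bar g=\E g$. Let $\mathcal A$ be the event that $\bX,\bX'\in\mathcal G$ and $\|\bX-\bX'\|>d$. On $\mathcal A$, (\ref{eq:Lambda}) gives $\log\Lambda\ge2t-2h+d^2/8=2\lambda$. Thus $\Pr[\mathcal A]\le\delta^2$.

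On the other hand, $\bX$ and $\bX'$ are independent draws from the posterior given $(\bY,\bU)$. The ball of radius $d$ around any point of $\mathcal G$ has posterior probability at most $\delta$. Hence
\[
\Pr[\mathcal A]\ge\E[g(g-\delta)]\ge\bar g(\bar g-\delta).
\]
So $\bar g(\bar g-\delta)\le\delta^2$, which forces $\bar g\le2\delta$.
\end{IEEEproof}

\begin{lem}\label{lem:adapt}
Let $a\ge0$ and $1\le m\le n$. For $1\le i\le m$, let $\rho_i$ be a bounded $\mathcal F_{i-1}$-measurable random variable. Then
\[
\E\Big[\big(\min_{i\le m}\rho_i-a\big)_+\prod_{i=1}^m\one\{T_i\ge\rho_i\}\Big]\le\sup_{r\ge a}\,(r-a)[1-\varepsilon(r)]^m .
\]
\end{lem}
\begin{IEEEproof}
Let $f_k(\mu)=\sup_{r\le\mu}(r-a)_+[1-\varepsilon(r)]^k$, with $r$ real. Put $\mu_0=\infty$, $\mu_i=\min_{j\le i}\rho_j$, and
\[
A_i=f_{m-i}(\mu_i)\prod_{j\le i}\one\{T_j\ge\rho_j\}.
\]
Given $\mathcal F_{i-1}$, the event $T_i\ge\rho_i$ has probability $1-\varepsilon(\rho_i)$. This is at most $1-\varepsilon(r)$ for every $r\le\mu_i$, so
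\[
[1-\varepsilon(\rho_i)]\,f_{m-i}(\mu_i)\le f_{m-i+1}(\mu_i)\le f_{m-i+1}(\mu_{i-1}).
\]
Thus $\E[A_i|\mathcal F_{i-1}]\le A_{i-1}$. It follows that $\E A_m\le A_0$, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Take $q$ and $\gamma$ from Lemma~\ref{lem:cone}, and $J$ and $L_i$ from Lemma~\ref{lem:min}. Define
\[
\alpha(w)=\frac1n\sum_{i=1}^n\int L_i(w,\by)q(\by)\,\mathrm d\by,\qquad
\mathcal D_i(w)=\{\by:L_i(w,\by)>\alpha(w)e^r\}.
\]
Then $\E\alpha(W)=1$, and Markov's inequality gives $\frac1n\sum_i\int_{\mathcal D_i(w)}q\le e^{-r}$. Put $c(w)=r+\log\alpha(w)$ and $\beta=[1-\varepsilon(r)]^n$. Given $W=w$, the event $J>c(w)$ means that $\bY_i\in\mathcal D_i(w)$ for every $i$. Apply Lemma~\ref{lem:cone} to each hop in turn, conditionally on the past:
\[
\Pr[J>c(w)\mid W=w]\le\prod_{i=1}^n\Big[1-\varepsilon(r)+\gamma\Big(\int_{\mathcal D_i(w)}q-e^{-r}\Big)\Big]\le\beta .
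\]
The last step is the inequality of arithmetic and geometric means. It applies because each factor bounds a probability and so is non-negative.

Let $b(w)=\log\E[e^{\imath(W;\bY_1)}|W=w]$. We have
\[
J\le\min\{J,b(W)\}+\big(\imath(W;\bY_1)-b(W)\big)_+ .
\]
The last term has mean at most $1/e$, because $x_+\le e^{x-1}$. Moreover,
\[
\E\big[\min\{J,b(w)\}\,\big|\,W=w\big]\le(1-\beta)c(w)+\beta b(w).
\]
This is trivial if $c(w)\ge b(w)$, and otherwise it follows from the probability bound above. Jensen's inequality and Lemma~\ref{lem:moment} give $\E c(W)\le r$ and $\E b(W)\le B$. Hence $\E J\le(1-\beta)r+\beta B+1/e$, and Lemma~\ref{lem:min} yields (\ref{eq:a}).

(b) Choose $d=4\sqrt{H-a}$, so that the threshold of Lemma~\ref{lem:copy} is $t=a-\lambda$. Put
\[
s=2d\sqrt{2\lambda}+3\lambda,\qquad \rho_i=\nu_i(\bX_{i-1})-d\sqrt{2\lambda}-2\lambda\quad(1\le i\le n-1).
\]
Each $\rho_i$ is $\mathcal F_{i-1}$-measurable and takes finitely many values. Let $\mathcal E$ be the event that, at every hop $i\le n-1$, the inequalities (\ref{eq:p1})--(\ref{eq:p3}) and (\ref{eq:local}) hold and at least one inequality in (\ref{eq:four}) fails. By Lemmas~\ref{lem:path}--\ref{lem:copy},
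\[
\Pr[\mathcal E^c]\le11n\delta=\frac1{B+1}.
\]

Suppose that $\mathcal E$ occurs, and consider a hop $i\le n-1$. Since $\Pi\le1$, (\ref{eq:p1}) and (\ref{eq:local}) give
\[
\imath(W;\bU)\le\nu_i(\bX)+d\sqrt{2\lambda}+\lambda=\rho_i+s .
\]
If in addition $T_i<\rho_i$, then (\ref{eq:local}) and (\ref{eq:p2}) give
\[
\log\Pi(\bX,\bY)\le T_i+\lambda-\nu_i(\bX)+d\sqrt{2\lambda}=T_i-\rho_i-\lambda<-\lambda .
\]
Together with (\ref{eq:p3}), this shows that the first three inequalities in (\ref{eq:four}) hold. The fourth must then fail, and (\ref{eq:p1}) gives $\imath(W;\bU)\le t+\lambda=a$.

On $\mathcal E$ we therefore have
\[
\imath(W;\bU)\le a+s+\big(\min_{i\le n-1}\rho_i-a\big)_+\prod_{i=1}^{n-1}\one\{T_i\ge\rho_i\}.
\]
The right side is non-negative everywhere, and Lemma~\ref{lem:adapt} bounds its mean. By Lemma~\ref{lem:moment}, the complement of $\mathcal E$ contributes
\[
\E\big[\imath(W;\bU)\one_{\mathcal E^c}\big]\le B\Pr[\mathcal E^c]+\E\big(\imath(W;\bU)-B\big)_+\le1+1/e .
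\]
Adding the two parts gives (\ref{eq:b}).
\end{IEEEproof}

For Theorem~\ref{thm:asym} we need Shannon's estimates of the cone probability~\cite{Shannon} in a form that is uniform up to capacity. The following version is proved in Appendix~\ref{app:eps}.

\begin{lem}\label{lem:eps}
There is a constant $c_1>0$, depending only on $S$, such that for all $N\ge1$ and $0<R\le C$,
\begin{align}
\varepsilon(NR)&\le e^{-NE(R)},\label{eq:epsup}\\
\varepsilon\big(NR+\log(\pi N)\big)&\ge\frac{c_1\,e^{-NE(R)}}{1+\sqrt{NE(R)}}.\label{eq:epslow}
\end{align}
Moreover, $\E(T-NC)_+=O(\sqrt N)$ as $N\to\infty$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:asym}]
All estimates below are for large $N$ and are uniform in $n$ and $M$. Recall that $\frac12\log N\le\ell\le E_0N$. Treating $\ell\le\sqrt N$ and $\ell>\sqrt N$ separately shows that $\log N=O(\Delta)$. By Remark~\ref{rem:E},
\begin{equation}\label{eq:shift}
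N\Psi(\ell'/N)=N\Psi(\ell/N)+O(\Delta)\qquad\text{whenever }\ell'=\ell+O(\log\ell).
\end{equation}
For such an $\ell'\le\ell$, put $r_1=N\Psi(\ell'/N)+\log(\pi N)$. Since $n=e^\ell/\sqrt N$, (\ref{eq:epslow}) gives
\begin{equation}\label{eq:neps}
n\,\varepsilon(r_1)\ge\frac{c_1e^{\ell-\ell'}}{\sqrt N\,(1+\sqrt\ell)} .
\end{equation}
Because $\I^*\le\log M$, the bound (\ref{eq:upper}) follows once we show that $\I^*\le r_1+O(\Delta)$ for a suitable $\ell'$.

\emph{Upper bound for $\ell>N^{1/6}$.} Take $\ell'=\ell-2\log N$, which is allowed since $\log N<6\log\ell$. By (\ref{eq:neps}), $n\varepsilon(r_1)$ is at least a constant multiple of $N$. Then (\ref{eq:a}) gives
\[
\I^*\le r_1+4NS\,e^{-n\varepsilon(r_1)}+2\le r_1+3 .
\]

\emph{Upper bound for $\ell\le N^{1/6}$.} Take $\ell'=\ell-4\log\ell$, and use (\ref{eq:b}) with $a=H-N/\ell^2$. Since $B\le4NS$, we have $\lambda=O(\ell)$. The last three terms of (\ref{eq:b}) are therefore $O(\sqrt{N/\ell})$. Both $H$ and $r_1$ equal $NC+O(\sqrt{N\ell})$, and $\sqrt{N\ell}=o(N/\ell^2)$ in this range. Hence $a\ge0$ and $r_1-a\ge N/(2\ell^2)$.

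It remains to show that $a+(r-a)[1-\varepsilon(r)]^{n-1}\le r_1$ for all $r\ge a$. This is clear for $r\le r_1$. By (\ref{eq:neps}) and $n-1\ge n/2$, we have $(n-1)\varepsilon(r_1)\ge\ell^3/\sqrt N$, so
\[
\eta:=1-[1-\varepsilon(r_1)]^{n-1}\ge\tfrac12\min\{1,\ell^3/\sqrt N\}.
\]
For $r>r_1$, split $r-a$ at $r_1$ and use $n-1\ge1$:
\begin{align*}
a+(r-a)[1-\varepsilon(r)]^{n-1}
&\le a+(r_1-a)(1-\eta)+(r-r_1)\Pr[T>r]\\
&\le r_1-\tfrac14\min\{N/\ell^2,\;\ell\sqrt N\}+\E(T-r_1)_+ .
\end{align*}
By Lemma~\ref{lem:eps}, the last term is $O(\sqrt{N\ell})$. This is of smaller order than both $N/\ell^2$ and $\ell\sqrt N$, so the right side is at most $r_1$. This proves (\ref{eq:upper}).

\emph{Lower bound.} Let $E_0<E_c$. Put $N'=N-1$, and let $T'$ and $\varepsilon'$ be given by Definition~\ref{def:eps} with $N'$ in place of $N$. Choose $R$ so that $N'E(R)=\ell+2\log\ell$. For large $N$ we have $R\ge R_c$, and (\ref{eq:shift}) gives $N'R=N\Psi(\ell/N)+O(\Delta)$.

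Following~\cite{Shannon}, draw $m=\lceil e^{N'R}\rceil$ codewords independently and uniformly from the sphere of radius $\sqrt{N'P_0}$ in $\R^N$, and decode to the nearest codeword. Given the transmitted and received points, each other codeword is closer with probability $e^{-T'}$. The average error probability is thus at most
\[
\E\min\{1,e^{N'R-T'}\}=\int_0^\infty e^{-s}\varepsilon'(N'R+s)\,\mathrm ds .
\]
By (\ref{eq:epsup}) and the bound $|E'|\le1$ on $[R_c,C]$, we have $\varepsilon'(N'R+s)\le\min\{1,e^{s-N'E(R)}\}$. For $s>N'(C-R)$ this holds because the minimum is $1$. The integral is therefore at most
\[
\big(1+N'E(R)\big)e^{-N'E(R)}=O\Big(\frac1{n\ell\sqrt N}\Big).
\]
Fix a code that meets this bound and keep its best $m'=\min\{M,\lceil m/2\rceil\}$ codewords. Each of them has error probability at most twice the average. Let $W$ be uniform on $m'$ messages, and let every node decode and re-encode with this subcode. The other $M-m'$ indices are never used. By the union bound, $p=\Pr[\hat W_n\ne W]=O(1/(\ell\sqrt N))$. Since $\log m'=O(N)$, Fano's inequality gives
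\[
\I(W;\hat W_n)\ge(1-p)\log m'-\log2\ge\min\{\log M,N'R\}-O(1+\sqrt N/\ell).
\]
This proves (\ref{eq:lower}).
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
To compare the bounds, take identical links and $M=\lceil e^{NC}\rceil$, and measure the loss $\log M-\I^*$. Since $2\mathsf Q(z)\le e^{-z^2/2}$, the loss guaranteed by (\ref{eq:PW}), and hence by (\ref{eq:SVL}), is at most $ne^{-NS/2}\log M$. This is exponentially small in $N$ throughout the range of Theorem~\ref{thm:asym}. The table shows the difference.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|l}
Number of links & Loss given by (\ref{eq:SVL}), (\ref{eq:PW}) & Loss given by Theorem~\ref{thm:asym}\\ \hline
$n\ge2$ fixed & $o(1)$ & $=\sqrt{VN\log N}+o(\sqrt N)$\\
$n=\lceil N^k\rceil$, $k>0$ fixed & $o(1)$ & $=\sqrt{(2k+1)VN\log N}+o(\sqrt N)$\\
$n=\lceil e^{xN}\rceil$, $0<x<E_c$ & $o(1)$ & $=N(C-\Psi(x))+O(\log N)$\\
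$n=\lceil e^{xN}\rceil$, $E_c\le x<S/2$ & $o(1)$ & $\ge N(C-\Psi(x))-O(\log N)$
\end{tabular}
\end{center}

The second term of (\ref{eq:second}) is the back-off that the normal approximation~\cite{PPV} assigns to one link with error probability $1/(n\sqrt N)$. The factor $1/n$ reflects the noisiest of the $n$ blocks, and (\ref{eq:a}) already detects it. The factor $1/\sqrt N$ requires (\ref{eq:b}). It arises because a block whose noise exceeds what the code tolerates costs far more than the $\sqrt N$ scale of the fluctuations of $T$. This effect is related to the known jump in the estimation error of good codes at their design SNR~\cite{MGS}. Lemmas~\ref{lem:local} and~\ref{lem:copy} turn such a jump into a loss of information for arbitrary codes and relays.

The condition $n\ge2$ is needed. For an input that is uniform on the power sphere, the output density is at most a constant times the capacity-achieving Gaussian density~\cite{ML}. With fine enough quantization, one link therefore carries $NC-O(1)$ nats. The term $\sqrt{VN\log N}$ appears with the first relay.

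Because of its additive terms, Theorem~\ref{thm:main} alone does not tend to zero when $N$ is fixed and $n\to\infty$. It can, however, be combined with contraction. By~\cite[Sec.~1.2]{PW}, each hop multiplies the mutual information by at most $1-2\mathsf Q(\sqrt{NS})$, so for $0\le k\le n$,
\[
\I(W;\hat W_n)\le\big[1-2\mathsf Q(\sqrt{NS})\big]^{n-k}\,\I(W;\hat W_k).
\]
Bound the last factor by $\log M$ for $k=0$ and by Theorem~\ref{thm:main} for $k\ge1$, and minimize over $k$. The result is never weaker than (\ref{eq:SVL}) or (\ref{eq:PW}).

The constants in (\ref{eq:b}) have not been optimized, and that bound is meant for large $N$. We do not claim that the remainder $\Delta$ is the smallest possible. Nor do we claim that the last row of the table is tight, since $\Psi(x)$ is then at or below the critical rate.

\appendices
\section{Proof of the Tail Bound in Lemma~\ref{lem:path}}\label{app:tail}
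Put $S'=NS/K\le S$ and $b=S'/(1+S')$. Expanding the two densities gives
\[
\log\frac{\varphi(\bZ)}{q_0(\bx+\bZ)}=\frac K2\log(1+S')+\Xi,\qquad
\Xi=\frac b2\big(K-\|\bZ\|^2\big)+(1-b)\langle\bx,\bZ\rangle .
\]
The first term is at most $KC$, and $(1-b)^2\|\bx\|^2=Kb(1-b)$. For $\tau\ge0$, a Gaussian integral and the inequality $y-\log(1+y)\le y^2/2$ for $y\ge0$ give
\begin{align*}
\log\E e^{\tau\Xi}&=\frac K2\big(\tau b-\log(1+\tau b)\big)+\frac{\tau^2Kb(1-b)}{2(1+\tau b)}\\
&\le\frac{K\tau^2}4(2b-b^2)\le\frac{K\tau^2}4 .
\end{align*}
The Chernoff bound with $\tau=2\sqrt{\lambda/K}$ yields $\Pr[\Xi>\sqrt{K\lambda}]\le e^{-\lambda}$, which proves (\ref{eq:tail}).

\section{Properties of the Sphere-Packing Exponent}\label{app:E}
With $\theta$ and $G$ as in Definition~\ref{def:E}, put
\[
\kappa=\cot\theta=\sqrt{e^{2R}-1}\in(0,\sqrt S],\qquad v=G\sin\theta,\qquad u=\sqrt S-\kappa v .
\]
Then $v$ is the positive root of $(1+\kappa^2)v^2-\kappa\sqrt S\,v-1=0$. The left side is non-positive at $v=1$, so $v\ge1$. The same equation gives
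\begin{equation}\label{eq:uv}
\kappa uv=v^2-1,\qquad E(R)=\frac{u^2}2+\frac{v^2-1}2-\log v .
\end{equation}
In particular, $u\ge0$, $\kappa v\le\sqrt S$, $v^2-1\le S$ and $u^2\le2E(R)$.

For fixed $\kappa$, and with $u=\sqrt S-\kappa v$, the expression for $E(R)$ in (\ref{eq:uv}) is stationary in $v$. Since $\mathrm d\kappa/\mathrm dR=(1+\kappa^2)/\kappa$, we get
\[
-E'(R)=uv\,\frac{1+\kappa^2}{\kappa}=\sqrt S\,w-1,\qquad w=v/\kappa .
\]
With $k=\kappa^2$, the number $w$ solves $(1+k)w^2-\sqrt S\,w=1/k$. Differentiating this equation gives
\[
E''(R)=2\sqrt S\,(1+k)\,\frac{w^2+k^{-2}}{2(1+k)w-\sqrt S}>0 .
\]
At $R=C$ we have $k=S$ and $w=1/\sqrt S$, so $E(C)=E'(C)=0$ and $E''(C)=1/V$. Thus $E$ is strictly decreasing and $E(R)=(C-R)^2/(2V)+O((C-R)^3)$, which gives the expansion of $\Psi$.

It also follows that $E(R)\ge c(C-R)^2$ on $(0,C]$ for some $c>0$. By convexity, $|E'(R)|\ge E(R)/(C-R)\ge\sqrt{cE(R)}$ for $R<C$, which is the bound on $\Psi'$.

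Finally, $E'(R)=-1$ means that $w=2/\sqrt S$, or $4k^2+(4-2S)k-S=0$. The positive root is $k=e^{2R_c}-1$. Hence $|E'|\le1$ on $[R_c,C]$.

\section{Uniform Estimates of the Cone Probability}\label{app:eps}
We prove Lemma~\ref{lem:eps}. For $0<\theta\le\pi/2$,
\begin{equation}\label{eq:omega}
\frac{\sin^N\theta}{\pi N}\le\omega(\theta)\le\sin^N\theta .
\end{equation}
For the left inequality, insert a factor $\cos\phi$ in the numerator of $\omega$ and bound the denominator by $\pi$. For the right one, substitute $\sin\phi=\sin\theta\sin\psi$ with $0\le\psi\le\pi/2$, and note that $\mathrm d\phi/\mathrm d\psi\le\sin\theta$. With $\theta=\sin^{-1}e^{-R}$, (\ref{eq:omega}) implies
\begin{equation}\label{eq:sandwich}
\varepsilon(NR)\le\Pr[\Phi\ge\theta]\le\varepsilon\big(NR+\log(\pi N)\big).
\end{equation}

Take $\kappa$, $u$ and $v$ from Appendix~\ref{app:E}. The event $\Phi\ge\theta$ is $\sqrt{NS}+\zeta_0\le\kappa\|\bzeta\|$. Change to the measure under which $\zeta_0\sim\mathcal N(-u\sqrt N,1)$ and $\bzeta\sim\mathcal N(0,v^2I_N)$ are independent, and denote its expectation by $\tilde\E$. Write
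\[
\zeta_0=-u\sqrt N+g,\qquad \|\bzeta\|=v(\sqrt N+D).
\]
Under the new measure $g$ is standard Gaussian and independent of $D$, and the event becomes $g\le\kappa vD$. The log-likelihood ratio of the old measure to the new one is
\[
u\sqrt N\,\zeta_0+\tfrac12Nu^2+N\log v-\tfrac12(1-v^{-2})\|\bzeta\|^2 .
\]
Substituting and using (\ref{eq:uv}), we obtain
\[
\Pr[\Phi\ge\theta]=e^{-NE(R)}\,\tilde\E\Big[\exp\Big(-u\sqrt N(\kappa vD-g)-\tfrac12(v^2-1)D^2\Big)\one\{g\le\kappa vD\}\Big].
\]
The expectation is at most $1$. With (\ref{eq:sandwich}), this proves (\ref{eq:epsup}).

For the other direction, $|D|\le\big|\|\bzeta/v\|^2-N\big|/\sqrt N$, so $\tilde\E D^2\le2$. Hence $|D|\le2$ with probability at least $1/2$. Restrict the expectation to the event
\[
|D|\le2,\qquad 0\le\kappa vD-g\le\frac1{1+u\sqrt N}.
\]
On this event $|g|\le2\sqrt S+1$, and the integrand is at least $e^{-1-2S}$. The expectation is therefore at least $c/(1+u\sqrt N)$, where $c>0$ depends only on $S$. Since $u^2\le2E(R)$, (\ref{eq:sandwich}) gives (\ref{eq:epslow}).

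It remains to bound $\E(T-NC)_+$. We have $T\le\log(\pi N)+\frac N2\log(1+\cot^2\Phi)$. This follows from (\ref{eq:omega}) if $\Phi\le\pi/2$, and from $T\le\log2$ otherwise. Consequently
\[
(T-NC)_+\le\log(\pi N)+\frac N2\,\big|\cot^2\Phi-S\big|,
\]
where
\[
\cot^2\Phi-S=\frac{2\sqrt{NS}\,\zeta_0+\zeta_0^2-S(\|\bzeta\|^2-N)}{\|\bzeta\|^2}.
\]
The numerator has second moment $O(N)$, and $\E\|\bzeta\|^{-4}=1/((N-2)(N-4))$ for $N\ge5$. The Cauchy--Schwarz inequality gives $\E|\cot^2\Phi-S|=O(N^{-1/2})$, and so $\E(T-NC)_+=O(\sqrt N)$.

\end{document}
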